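# Leverage Is Coverage: A Sharp Matrix Chernoff Law for Transformation Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariance audit measures drift on finitely many objects and is then trusted on new ones, often for a reader tuned on the audit itself. Pair count, contrast rank and spectral gap do not decide whether that trust is justified. We show that one observable number does: the largest block leverage $\ell$ of an object. Suppose that standardized score differences have bounded moments of some order above two, and that the dimension is polynomial in the number of objects. Then audited drift approximates population drift for all linear readers at once if and only if $\ell\to0$, whatever the size of the orbits. The polynomial range cannot be enlarged.

The proof rests on a sharp form of the matrix Chernoff inequality. For independent positive semidefinite contractions of any rank, the factor $\log(ed)$ can be replaced by $\log(ed)/\log(e/\theta)$, where $\theta$ is the ratio of the weak variance to the mean. A similar ratio of logarithms governs exact interpolation: for analytic representations, a sharp binomial inequality bounds the number of objects after which interpolation is invariance.

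## 1 Introduction

An auditor who finds little drift on the objects in hand wants to conclude that the model drifts little on the next one. The conclusion is delicate when the reader was repaired on those same objects, because repair moves it toward the directions the audit failed to see. Ahnouch and Elaachak (2026) showed that pair count is no guide here. They computed the cost of exact interpolation in a separable Gaussian model. For general representations they rely on held-out objects and finitely many candidate readers. This leaves open when an audit, by itself, certifies every reader.

The difficulty is that an object contributes a matrix, possibly of high rank. The standard logarithm-free covariance estimates need about as many independent objects as dimensions, so they value a whole orbit at one pair. The matrix Chernoff inequality values the orbit fully but charges a logarithm. For independent $d\times d$ matrices $0\preceq P_j\preceq I$ with $\sum_j\mathbb EP_j\preceq\mu I$, it gives

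$$\mathbb E\Big\|\sum_j(P_j-\mathbb EP_j)\Big\|\lesssim\sqrt{\mu L}+L,\qquad L=\log(ed).$$

The logarithm is the cost of coupon collecting, where each direction is seen by only a few objects. We determine how much of it survives when every fixed direction is seen by many.

The paper has three parts. First, if $\sum_j\mathbb E(w^\top P_jw)^2\le\theta\mu$ for all unit $w$, the same inequality holds with

$$L=\frac{\log(ed)}{\log(e/\theta)},$$

and this value is optimal. The logarithm thus disappears, at every rank, once $\theta$ is polynomially small in $d$. Second, this law turns the observed block leverage into a certificate for all readers, with a converse. Third, for analytic representations we bound the exact interpolation threshold without any moment assumption. One family of audits is extremal for all three results.

**Positioning.** The matrix Chernoff inequality is due to Rudelson (1999), Ahlswede and Winter (2002) and Tropp (2012). For rank-one summands the logarithm was removed under progressively weaker assumptions (Adamczak et al., 2010; Srivastava and Vershynin, 2013; Oliveira, 2016, for the lower tail). The closest such result is that of Tikhomirov (2018), who needs only marginal moments of order above two. The higher-rank bounds of Youssef (2013) and Zhivotovskiy (2024) require, for isotropic summands, a sample size of the order of the dimension.

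Intrinsic freeness and universality (Bandeira et al., 2023; Brailovskaya and van Handel, 2024) give sharp leading constants. They use a parameter larger than the weak variance and need polylogarithmically small summands, which excludes bounded $\mu$. Tropp (2025) compares the lower tail with a Gaussian matrix whose spectrum must then be bounded. The weak variance was conjectured to control the logarithm through an additive term (Bandeira and Boedihardjo, 2021, Conjecture 1.6). That form fails (Bandeira et al., 2023), and Theorem 1 identifies the form that is true for positive summands.

Vanishing leverage is a classical condition for asymptotic normality in regression (Huber, 1973; see Kolesár et al., 2026, for clusters). Borrowed proof ideas are credited where they are used.

## 2 Objects contribute matrices

Let $x_1,\dots,x_n$ be independent and identically distributed objects, and let $h$ be a frozen representation in $\mathbb R^d$. Following Ahnouch and Elaachak, object $j$ yields a block $U_j$. Its columns are the weighted differences $h(g_vx_j)-h(g_{v'}x_j)$ along the edges of an orbit graph. The transformations need not commute or form a group. Put

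$$A_j=U_jU_j^\top,\quad X=[U_1,\dots,U_n],\quad T=\mathbb EA_1,\quad \mathsf R(w)=w^\top Tw,\quad \widehat{\mathsf R}(w)=\tfrac1n\|X^\top w\|^2 .$$

Fix a deterministic penalty $\Lambda\succeq0$, possibly zero. The *distortion* $\varepsilon$ of the audit is the least number such that

$$|\widehat{\mathsf R}(w)-\mathsf R(w)|\le\varepsilon\big(\mathsf R(w)+w^\top\Lambda w/n\big)\qquad\text{for all }w. \tag{1}$$

It cannot be observed. The *block leverage*

$$\ell=\max_j\big\|U_j^\top(XX^\top+\Lambda)^\dagger U_j\big\|$$

can, and the block-Woodbury leave-one-orbit-out update already forms these matrices. Equivalently, $\ell$ is the least number with $A_j\preceq\ell\,(XX^\top+\Lambda)$ for all $j$. It is the largest share of any reader's penalized audit drift that comes from a single object.

The certificate uses one assumption: for some $p\in(1,2]$ and $\kappa\ge1$,

$$\mathbb E(w^\top A_1w)^p\le\kappa\,(w^\top Tw)^p\qquad\text{for all }w. \tag{2}$$

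If each edge satisfies (2), then so does the whole graph, by Minkowski's inequality. Hence $\kappa$ does not grow with the orbit. For example, take polynomial features of degree $D$, Gaussian inputs and arbitrary linear transformations. Hypercontractivity gives (2) with $p=2$ and $\kappa=9^D$.

Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are absolute.

## 3 The weak-variance law

**Theorem 1 (Matrix Chernoff law with weak variance).** *Let $P_1,\dots,P_n$ be independent random symmetric $d\times d$ matrices with $0\preceq P_j\preceq I$. Suppose that $\mu>0$ and $\theta\in(0,1]$ satisfy, for every unit $w$,*

$$\sum_j\mathbb E\,w^\top P_jw\le\mu,\qquad\sum_j\mathbb E(w^\top P_jw)^2\le\theta\mu .$$

*Put $Z=\|\sum_j(P_j-\mathbb EP_j)\|$, $L_\delta=\log(ed/\delta)/\log(e/\theta)$ and $L=L_1$. Then*

*(i) $\mathbb EZ\le C(\sqrt{\mu L}+L)$;*

*(ii) $\mathbb P\{Z>C(\sqrt{\mu L_\delta}+L_\delta)\}\le\delta$ for every $\delta\in(0,1)$.*

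*Proof.* Let $k=1+\lfloor\log d\rfloor$, and for real $t>0$ let

$$M(t)=\max_{|J|\le t}\Big\|\sum_{j\in J}P_j\Big\|.$$

Step 2 bounds these sparse sums, and Steps 3 and 4 bound the symmetrized sum in terms of them. Until Step 6 the $P_j$ are identically distributed.

**Step 1: an adapted bound.** Let scalars $b_i\ge0$ and matrices $0\preceq Q_i\preceq I$ be adapted to a finite filtration $(\mathcal F_i)$. Then

$$\mathbb E\Big\|\sum_i\log(1+b_i)\,Q_i\Big\|\le\log d+\sum_i\mathbb E\big\|\mathbb E[b_iQ_i\mid\mathcal F_{i-1}]\big\|. \tag{3}$$

This is the argument of Ahlswede and Winter. Let $H_i$ be the partial sums on the left, and let $\rho_i=e^{H_i}/\operatorname{tr}e^{H_i}$. The Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ and the bound $e^{\log(1+b)Q}\preceq I+bQ$ give

$$\log\operatorname{tr}e^{H_i}-\log\operatorname{tr}e^{H_{i-1}}\le\operatorname{tr}(\rho_{i-1}b_iQ_i).$$

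Sum, take expectations, and use $\|H_i\|\le\log\operatorname{tr}e^{H_i}$. In particular, $b_i=1$ and $Q_i=P_i$ give $\mathbb EM(n)\le2(k+\mu)$.

**Step 2: sparse sums.** For $t>0$ and $K>1$ we claim that

$$\mathbb EM(t)\le2eK(\theta\mu t^2)^{1/3}+\frac{2k}{\log K}. \tag{4}$$

We apply (3) to a filtration that reveals the maximizing subset itself.

Choose measurably a set $J$ and a unit vector $v$ attaining $M(t)$. For $i\ge1$ put

$$a_i=2^{-i},\qquad J_i=\{j\in J:a_i<v^\top P_jv\le2a_i\},\qquad t_i=\mathbb E|J_i| .$$

Then $\sum_it_i\le t$ and $\mathbb EM(t)\le2\sum_ia_it_i$. It suffices to bound $W=\sum_{i\le i_0}a_it_i$ for each finite $i_0$, and we may assume $W>0$.

Let $Y_{ij}=P_j$ if $j\in J_i$, and let $Y_{ij}$ be a blank symbol otherwise. Reveal these variables in lexicographic order of $(i,j)$. Let $\omega$ be the law of $P_1$ plus a unit mass at the blank.

Every initial segment of this sequence has density at most $1$ with respect to the product of copies of $\omega$. Indeed, fix its pattern of blanks. The other entries are distinct members of the independent sample, and requiring that the pattern occur can only lower a probability.

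Let $f_{ij}$ be the conditional $\omega$-density of $Y_{ij}$ given the past, evaluated at $Y_{ij}$. Let $q_{ij}=\mathbb P(j\in J_i\mid\text{past})$. Along each initial segment the product of the $f_{ij}$ is the joint density, so $\sum\log f_{ij}\le0$. These logarithms are integrable, since $\omega$ is finite and $x\log x$ is bounded on $[0,1]$. At a blank, $f_{ij}=1-q_{ij}$, and $(1-q)\log(1-q)\ge-q$. Hence the numbers

$$\mathbb E\sum_{j\in J_i}\log f_{ij}-t_i,\qquad i=1,\dots,i_0,$$

have nonpositive partial sums. Since $a_i$ decreases, summation by parts gives

$$\sum_ia_i\,\mathbb E\sum_{j\in J_i}\log f_{ij}\le W. \tag{5}$$

Put $\sigma=\sqrt{\theta\mu}$ and $\alpha=W/(\sigma\sqrt t)$. Apply (3) with $b_{ij}=\alpha\sqrt{a_i/f_{ij}}$ and $Q_{ij}=P_j$ when $j\in J_i$, and with both zero otherwise. For unit $w$, Cauchy–Schwarz gives

$$w^\top\mathbb E[b_{ij}Q_{ij}\mid\text{past}]\,w=\alpha\sqrt{a_i}\int\sqrt{f_{ij}(P)}\;w^\top Pw\;\mathbb P(P_1\in dP)\le\alpha\sigma\sqrt{a_iq_{ij}/n}.$$

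By Cauchy–Schwarz again, the right side of (3) is at most $\log d+\alpha\sigma\sqrt t=\log d+W$.

Testing on $v$ shows that the left side is at least $\mathbb E\sum_i\sum_{j\in J_i}a_i\log b_{ij}$. Jensen's inequality gives $\sum_ia_it_i\log(1/a_i)\le W\log(t/W)$. With (5), the left side is therefore at least

$$W\log\alpha-\tfrac W2\log(t/W)-\tfrac W2 .$$

Comparing the two sides,

$$\tfrac32\,W\log\frac{W}{e(\sigma t)^{2/3}}\le\log d .$$

So either $W\le eK(\sigma t)^{2/3}$ or $W\le k/\log K$. This proves (4).

**Step 3: random signs.** Fix the $P_j$, and let $Y=\sum_j\xi_jP_j$ with independent uniform signs $\xi_j$. Expand $\psi\in L^2(\{\pm1\}^n;\mathbb R^d)$ as $\sum_S\psi_S\prod_{j\in S}\xi_j$. Multiplication by $Y$ equals $D+D^*$, where

$$(D\psi)_S=\sum_{j\notin S}P_j\psi_{S\cup\{j\}} .$$

This is the subset representation behind Kikuchi matrices (Wein et al., 2019).

Let $\Delta$ be the largest norm of $D$ on the homogeneous degrees $1,\dots,k$. Multiplication by $Y$ raises the degree by at most one, and it has norm at most $2\Delta$ on degrees below $k$. Applying it $k$ times to each constant basis vector gives $\mathbb E_\xi\operatorname{tr}Y^{2k}\le d(2\Delta)^{2k}$. Thus

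$$\mathbb E_\xi\|Y\|\le4\Delta. \tag{6}$$

For any set $J$ and vectors $z_j$, Cauchy–Schwarz gives

$$\Big\|\sum_{j\in J}P_jz_j\Big\|^2\le M(|J|)\sum_{j\in J}z_j^\top P_jz_j. \tag{7}$$

Apply this to each $(D\psi)_S$ and regroup by $S'=S\cup\{j\}$. We get $\|D\psi\|^2\le M(n)\sum_{S'}\psi_{S'}^\top(\sum_{j\in S'}P_j)\psi_{S'}$, and hence

$$\Delta^2\le M(n)\,M(k). \tag{8}$$

**Step 4: a second bound, for large $\mu$.** With the $P_j$ still fixed, we claim that for $t>0$ and $K>1$,

$$\Delta^2\le2kM(t)+2kM(n)\Big(\frac1K+\frac{1+K^2M(n)/t}{\log K}\Big). \tag{9}$$

The conditioning below was suggested by the de Finetti argument of Brandão and Harrow (2013).

Let $\psi$ have norm one and homogeneous degree $l\le k$. Draw a set $S'$ with probability $\|\psi_{S'}\|^2$, list it in uniformly random order as $j_1,\dots,j_l$, and put $v=\psi_{S'}/\|\psi_{S'}\|$. Given the other entries, which form a set $S$, the entry $j_i$ has a law $\pi_S(j)\propto\|\psi_{S\cup\{j\}}\|^2$. Call $j$ *heavy* for $S$ if $\pi_S(j)>1/t$, and *light* otherwise. Split each sum $(D\psi)_S$ accordingly.

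Each $S$ has fewer than $t$ heavy indices. By (7), the heavy part of $D\psi$ has squared norm at most $kM(t)$. The light part has squared norm at most

$$M(n)\;\mathbb E\sum_{i\le l}\mathbf 1\{j_i\text{ is light for the other entries}\}\,v^\top P_{j_i}v. \tag{10}$$

Let $G_i$ be the set of $j$ with $\mathbb P(j_i=j\mid j_1,\dots,j_{i-1})>K/t$. It depends only on earlier entries and has fewer than $t/K$ elements. Conditioning on all the other entries shows that $j_i$ is both light and in $G_i$ with probability at most $1/K$.

The remaining terms of the sum in (10) total at most $\|\sum_iQ_i\|$, where $Q_i=P_{j_i}\mathbf 1\{j_i\notin G_i\}$. Given the earlier entries, $Q_i$ has mean at most $(K/t)\sum_jP_j$. So (3) with $b_i=K$ gives

$$\mathbb E\Big\|\sum_iQ_i\Big\|\le\frac{k+kK^2M(n)/t}{\log K}.$$

Adding the heavy and light parts proves (9).

**Step 5: choice of parameters.** Put $K=\theta^{-1/7}$ and $\lambda=k/\max(1,\log K)$, so that $\lambda\le8L$. Let $y=\mathbb E\|Y\|$, averaged over both signs and matrices. Symmetrization gives $\mathbb EZ\le2y$, and hence $\mathbb EM(n)\le\mu+2y$. We show that $y\lesssim\sqrt{\mu\lambda}+\lambda$.

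Suppose first that $K<e$ or $\mu\le Kk$. If $K<e$, then $M(k)\le k=\lambda$. Otherwise (4) gives $\mathbb EM(k)\le2ek/K+2\lambda\le4\lambda$. In both cases (6), (8) and Cauchy–Schwarz give $y^2\le64\lambda(\mu+2y)$, which suffices.

Suppose now that $K\ge e$ and $\mu>Kk$, and take $t=K^2\mu$. Inequality (4), with $e$ in place of its parameter $K$, gives $\mathbb EM(t)\lesssim\mu/K$. Step 1 gives $\mathbb EM(n)\le4\mu$. Since $k/K\le\lambda$, inequality (9) yields

$$\Delta\lesssim\sqrt{kM(t)}+\sqrt{\lambda M(n)}+M(n)\sqrt{\lambda/\mu}.$$

Each term has expectation $\lesssim\sqrt{\mu\lambda}$, and (6) applies.

**Step 6: unequal laws and tails.** For general independent $P_j$, draw $n$ independent uniform indices, and for each draw a fresh matrix from the corresponding law. These matrices are identically distributed and satisfy the hypotheses. Let $y'$ be the expected norm of their signed sum. By Jensen's inequality, keeping only the first occurrence of each index does not increase it. Each index occurs with the same probability, at least $1-1/e$, so Jensen's inequality again gives $(1-1/e)\,y\le y'$. This proves (i).

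For (ii), place $\lceil1/\delta\rceil$ independent copies of each $P_j$ along a block diagonal. By convexity the hypotheses persist. Part (i) bounds the expected maximum of $\lceil1/\delta\rceil$ independent copies of $Z$ by some $z\lesssim\sqrt{\mu L_\delta}+L_\delta$. Markov's inequality gives $\mathbb P(Z\le2z)^{\lceil1/\delta\rceil}\ge1/2$, so $\mathbb P(Z>2z)\le\delta$. ∎

Exterior powers show that the ratio of logarithms is the correct factor. A symmetric matrix $Y$ on $\mathbb R^N$ acts on $\bigwedge^b\mathbb R^N$ by

$$Y^{[b]}(z_1\wedge\dots\wedge z_b)=\sum_iz_1\wedge\dots\wedge Yz_i\wedge\dots\wedge z_b .$$

The map $Y\mapsto Y^{[b]}$ is linear. The eigenvalues of $Y^{[b]}$ are the sums of $b$ eigenvalues of $Y$ with distinct indices.

**Proposition 2 (Exterior audit).** *Let $1\le b\le N$ and $\gamma=N/b$. Let the $u_j$ be independent and uniform on the unit sphere of $\mathbb R^N$, and let $P_j=(u_ju_j^\top)^{[b]}$. These are projections in dimension $\binom Nb\le(e\gamma)^b$, with*

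$$\mathbb EP_j=I/\gamma,\qquad\mathbb E(w^\top P_jw)^2\le3/\gamma^2\quad\text{for unit }w.$$

*Their sum is singular whenever $n\le N-b$. If $n\ge N\ge2b$, then $\mathbb EZ\ge\sqrt{\mu b}/12$, where $\mu=n/\gamma$.*

*Proof.* The mean follows from $\mathbb Eu_ju_j^\top=I/N$. By linearity, $w^\top P_jw=u_j^\top\rho u_j$ for some $\rho\succeq0$ of trace $b$. Its second moment is $(b^2+2\operatorname{tr}\rho^2)/(N(N+2))\le3/\gamma^2$. If $n\le N-b$, then $\sum_ju_ju_j^\top$ has at least $b$ zero eigenvalues, so $\sum_jP_j$ is singular.

For the last claim, let $Y=\sum_j(u_ju_j^\top-I/N)$. The sum of its $i$ largest eigenvalues is concave in $i$, vanishes at $0$ and $N$, and has maximum $\operatorname{tr}|Y|/2$. Hence $Z\ge(b/2N)\operatorname{tr}|Y|$. Expanding the traces gives $\mathbb E\operatorname{tr}Y^2\ge n/2$ and $\mathbb E\operatorname{tr}Y^4\le n+3n^2/N\le4n^2/N$. Hölder's inequality then gives $\mathbb E\operatorname{tr}|Y|\ge\sqrt{nN/32}$. ∎

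Given $\theta$ and $d\ge11/\theta$, take $\gamma=\lceil3/\theta\rceil$ and $b=\lfloor\log d/\log(e\gamma)\rfloor\asymp L$, and pad with zeros. Then Theorem 1(i) is attained, up to an absolute constant, for every $\mu\ge b$. The example is an audit: use a star graph whose center has representation $0$ and whose leaves carry the columns of $P_j$.

## 4 From observed leverage to a certificate

Theorem 1 needs a population bound on each summand, which an auditor does not have. Because the theorem is two-sided, the observed leverage can supply it.

**Theorem 3 (Leverage certificate).** *Let $r=\operatorname{rank}(T+\Lambda)\ge1$.*

*(i) Assume (2), with $\nu=\kappa/n^{p-1}\le1$. For $\delta\in(0,1)$ put*

$$L_\star=1+\frac{\log(er/\delta)}{\log(e/\nu)},\qquad\zeta=(\ell+\sqrt\nu)\,L_\star .$$

*With probability at least $1-\delta$, the inequality $\zeta\le c$ implies $\varepsilon\le C\sqrt\zeta$.*

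*(ii) Without assuming (2), $\;\mathbb P\{\ell>4a+4/n\}\le9\,\mathbb P\{\varepsilon>a\}$ for $0<a\le1/2$.*

*Proof.* Replace $A_j$ by $A_j+\Lambda/n$, which preserves (2) by Minkowski's inequality. Restrict to the range of $T+\Lambda$ and whiten, so that $\mathbb EA_j=I_r$ and $\varepsilon=\|n^{-1}\sum_jA_j-I\|$. Put $g=\max_j\|A_j\|/n$. Since $A_j\preceq(\ell+1/n)\sum_iA_i$,

$$g\le(\ell+1/n)(1+\varepsilon). \tag{11}$$

(i) Consider the levels $t=2^i\sqrt\nu$, $i\ge0$, up to the first one exceeding $3r/\delta$. At level $t$ put $P_j=A_j\mathbf 1\{\|A_j\|\le nt\}/(nt)$. Then

$$\sum_j\mathbb E(w^\top P_jw)^2\le\sum_j\mathbb E(w^\top P_jw)^p\le\nu t^{-p}\le\sqrt\nu/t .$$

So Theorem 1 applies with $\mu=1/t$ and $\theta=\sqrt\nu$. The number of levels is $\lesssim\log(er/\delta)+\log(e/\nu)$. By a union bound, with probability at least $1-\delta/3$ every level satisfies

$$\Big\|\frac1n\sum_jA_j\mathbf 1\{\|A_j\|\le nt\}-\mathbb E\big[A_1\mathbf 1\{\|A_1\|\le nt\}\big]\Big\|\lesssim\sqrt{tL_\star}+tL_\star .$$

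Two more events each have probability at least $1-\delta/3$. The first is $g\le3r/\delta$, because $\mathbb Eg\le\mathbb E\operatorname{tr}A_1=r$. For the second, let $\bar F(z)=\mathbb P(\|A_1\|>z)$ and $x=\log(3/\delta)$. The event is $\bar F(ng)\le x/n$. It fails only if $\bar F(\|A_j\|)>x/n$ for all $j$, which has probability at most $e^{-x}$.

On these three events, take the first level $t\ge g$. Truncation at that level changes no observed summand. By Hölder's inequality, it changes the mean by at most

$$\kappa^{1/p}(x/n)^{1-1/p}=\nu^{1/p}x^{1-1/p}\le\sqrt{\nu x}\lesssim(\sqrt\nu\,L_\star)^{1/2}\le\sqrt{tL_\star}.$$

Thus $\varepsilon\lesssim\sqrt{tL_\star}+tL_\star$. Now $t\le2(g+\sqrt\nu)$ and $1/n\le\sqrt\nu$, so (11) gives $tL_\star\le4\zeta(1+\varepsilon)$. Therefore $\varepsilon\lesssim(\sqrt\zeta+\zeta)(1+\varepsilon)$. For small $\zeta$ this rearranges to the claim.

(ii) Let $(A'_j)$ be an independent copy of the sample. The matrices $B_j=A_j-A_j'$ are independent and symmetrically distributed, so Lévy's inequality gives

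$$\mathbb P\{\max_j\|B_j\|>2an\}\le2\,\mathbb P\Big\{\Big\|\sum_jB_j\Big\|>2an\Big\}\le4\,\mathbb P\{\varepsilon>a\}.$$

Given the original sample, choose $j$ and a unit $v$ with $v^\top A_jv=ng$. By Markov's inequality, $v^\top A_j'v\le2$ with probability at least $1/2$. Hence $\mathbb P\{g>2a+2/n\}\le8\,\mathbb P\{\varepsilon>a\}$. Finally, $\varepsilon\le1/2$ implies $\ell\le2g$. ∎

**Corollary 4 (Exact criterion and its range).** *Consider a sequence of audits satisfying (2) with fixed $p$ and $\kappa$. If $r\le n^{O(1)}$, then*

$$\varepsilon\to0\text{ in probability}\quad\Longleftrightarrow\quad\ell\to0\text{ in probability}.$$

*Conversely, suppose $\log r_n/\log n\to\infty$. There are audits with $r\le r_n$, $p=2$, $\kappa=3$ and $\Lambda=0$ for which $\ell\to0$ in probability, yet with probability tending to one some reader has $\widehat{\mathsf R}(w)<\mathsf R(w)/10$.*

*Proof.* For the equivalence, apply Theorem 3 with $\delta=1/n$. Then $L_\star$ is bounded and $\nu\to0$.

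For the converse, use Proposition 2 with $N=\lfloor n/2\rfloor$ and $b=\lfloor\min(\log r_n/\log n,\sqrt n)\rfloor$. Then $r\le n^b\le r_n$, $b\to\infty$ and $b=o(N)$.

For an $N\times n$ standard Gaussian matrix $G$, the spectrum of $GG^\top/N$ converges to a Marchenko–Pastur law with lower edge $(\sqrt2-1)^2$. The least eigenvalue converges to that edge (Bai and Yin, 1993). The same holds for $\sum_ju_ju_j^\top$, since all columns of $G$ have squared norm $(1+o(1))N$. So $\sum_jP_j$ has least eigenvalue $((\sqrt2-1)^2+o(1))\,b$, which gives $\ell\lesssim1/b$. On the other hand $nT=(2+o(1))\,bI$, and $(\sqrt2-1)^2/2<1/10$. ∎

Inequality (1) covers every reader, including one fitted on the audit. Suppose that the edge weights come from a reversible kernel with gap $\eta>0$, and that Theorem 3 certifies $\varepsilon\le\bar\varepsilon<1$. The Poincaré inequality of Ahnouch and Elaachak (2026, Theorem 3) then bounds the drift over all pairs of states:

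$$\mathsf R_{\rm orbit}(w)\le\frac{\widehat{\mathsf R}(w)+\bar\varepsilon\,w^\top\Lambda w/n}{(1-\bar\varepsilon)\,\eta}\qquad\text{for all }w.$$

No object is held out and no loss is clipped.

## 5 When interpolation is invariance

Exact interpolation needs no moment assumption if the representation is analytic. Let $U_j=U(x_j)$, where $U$ is real analytic on a connected open set $\Omega$ of a Euclidean space, and let the objects have a density on $\Omega$.

Call $w$ *invariant* if $U(x)^\top w=0$ for all $x$. Let $V$ be the orthogonal complement of the invariant readers, and let $r=\dim V\ge1$. For nonzero subspaces $W\subseteq V$ define

$$\operatorname{rk}W=\max_x\dim U(x)^\top W\ge1,\qquad\gamma_0=\max_W\frac{\dim W}{\operatorname{rk}W}.$$

So $\gamma_0$ is the number of objects demanded by dimension counting on the worst subspace. Let $n_\star$ be the least $n$ for which, almost surely, every solution of $X^\top w=0$ is invariant. For real $\beta\ge0$ write

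$$B_n(\beta)=\binom{n+\beta}{n}=\prod_{i=1}^n(1+\beta/i).$$

**Theorem 5 (Binomial law for exact audits).** *If $1\le n<n_\star$, there is a real $\beta\ge1$ with*

$$r\ge B_n(\beta),\qquad\gamma_0\ge1+n/\beta. \tag{12}$$

*Consequently $n_\star=1$ if $\gamma_0=1$, and otherwise*

$$\gamma_0\le n_\star\le1+(\gamma_0-1)\frac{\log r}{\log\gamma_0}. \tag{13}$$

*For all integers $n,\beta\ge1$, some audit has $n_\star=n+1$ and equality in both parts of (12).*

*Proof.* **Step 1: symmetric functions.** Let $\mathcal H$ be a nonzero finite-dimensional space of symmetric analytic functions of $n$ variables in an open interval. Put

$$z(\mathcal H)=\min_t\dim\{f\in\mathcal H:f(\cdot,t)=0\}.$$

By analyticity, the minimum is attained outside a discrete set of $t$, and it is less than $\dim\mathcal H$. We claim that for $\beta\ge1$,

$$z(\mathcal H)\ge B_n(\beta-1)\quad\Longrightarrow\quad\dim\mathcal H\ge B_n(\beta). \tag{14}$$

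We adapt the double induction in Green's (1989) hyperplane restriction theorem, inducting on $n$ and then on $\dim\mathcal H$. After increasing $\beta$, we may assume $z(\mathcal H)=B_n(\beta-1)$. For $n=1$, the claim is $\dim\mathcal H\ge z(\mathcal H)+1$, which holds.

For $n\ge2$, fix a minimizing $t$ and let $\mathcal H_0=\{f(\cdot,t):f\in\mathcal H\}$. By symmetry, each $f$ with $f(\cdot,t)=0$ is divisible by $\prod_i(x_i-t)$. The quotients form a space $\mathcal H'$ of symmetric analytic functions, of dimension $z(\mathcal H)$.

Take a generic $t'\ne t$, and restrict at $t$ the functions that vanish at $t'$. The image lies in the part of $\mathcal H_0$ vanishing at $t'$. The kernel corresponds to the part of $\mathcal H'$ vanishing at $t'$. Therefore

$$z(\mathcal H)\le z(\mathcal H_0)+z(\mathcal H').$$

If $z(\mathcal H')=0$, then $z(\mathcal H_0)\ge B_n(\beta-1)\ge B_{n-1}(\beta-1)$. Otherwise write $z(\mathcal H')=B_n(\alpha-1)$ with $\alpha\ge1$. Induction on the dimension gives $B_n(\alpha)\le\dim\mathcal H'=B_n(\beta-1)$, so $\alpha\le\beta-1$. Pascal's rule then gives

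$$z(\mathcal H_0)\ge B_n(\beta-1)-B_n(\beta-2)=B_{n-1}(\beta-1).$$

In both cases, induction on $n$ gives $\dim\mathcal H_0\ge B_{n-1}(\beta)$. Hence $\dim\mathcal H\ge B_n(\beta-1)+B_{n-1}(\beta)=B_n(\beta)$.

**Step 2: reduction to a curve.** Let $S=\sum_{j\le n}U(x_j)U(x_j)^\top$, acting on $V$. Since $n<n_\star$, the analytic function $\det S$ vanishes on a set of positive measure, and so on all of $\Omega^n$.

Represent subspaces of $V$ as column spans of matrices $F$ with $r$ columns. The minors of $U(x)^\top F$ of a given size are polynomials in $F$ of bounded degree. As $x$ varies they span a finite-dimensional space. Finitely many points $x$ already give these spans, for all sizes, and so does any small perturbation of those points. Join the points by a path in $\Omega$ and approximate it by a polynomial curve. Every $\operatorname{rk}W$ is attained on that curve, so we may assume that $\Omega$ is an interval.

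**Step 3: a surviving reader.** Let $\rho<r$ be the maximal rank of $S$, and write its characteristic polynomial as $s^{r-\rho}\chi(s)$. The coefficients of $\chi$ are symmetric and analytic in $x_1,\dots,x_n$. Since $S$ is diagonalizable, $S\chi(S)=0$. Also $\chi(S)\ne0$ wherever $S$ has rank $\rho$. So some column $\Phi$ of $\chi(S)$ is a nonzero symmetric analytic function with $U(x_j)^\top\Phi=0$ for each $j$.

Let $W$ be the span of the values of $\Phi$, and let $\mathcal H=\{w^\top\Phi:w\in W\}$, so that $\dim\mathcal H=\dim W$. For generic $t$, the values of $\Phi(\cdot,t)$ span a subspace of codimension $z(\mathcal H)$ in $W$, and $U(t)^\top$ annihilates it. Hence $1\le\operatorname{rk}W\le z(\mathcal H)$. Define $\beta\ge1$ by $z(\mathcal H)=B_n(\beta-1)$. Then (14) gives

$$r\ge\dim W\ge B_n(\beta),\qquad\gamma_0\ge\frac{B_n(\beta)}{B_n(\beta-1)}=1+\frac n\beta .$$

**Step 4: consequences and equality.** Bernoulli's inequality gives $1+\beta/i\ge\big(\frac{\beta+i}{\beta+i-1}\big)^\beta$. Multiplying over $i$ gives $r\ge g^\beta$, where $g=1+n/\beta\le\gamma_0$. So

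$$n=\beta(g-1)\le(g-1)\frac{\log r}{\log g},$$

and the right side increases with $g$. This is the upper bound in (13). For the lower bound, if $n\operatorname{rk}W<\dim W$, then some nonzero $w\in W$ interpolates the audit.

For equality, take $U(x)=(xx^\top)^{[\beta]}$ with $x\in\mathbb R^N$ and $N=n+\beta$. The eigenvalue description before Proposition 2 gives $n_\star=n+1$ and $r=B_n(\beta)$. If $\Pi$ is the projection onto $W$, then $\operatorname{rk}W\ge\mathbb E\operatorname{tr}(\Pi P_1)=(\beta/N)\dim W$, with equality for $W=V$. So $\gamma_0=1+n/\beta$. ∎

Dimension counting is thus correct up to a constant factor whenever $r$ is polynomial in $\gamma_0$. The closest earlier bounds come from secant varieties (Ådlandsvik, 1987; Blomenhofer and Casarotti, 2023). For blocks of rank $s$ under an irreducible group action they give about $r/s+s$ objects, which is of the order of $\gamma_0=r/s$ only when $s\lesssim\sqrt r$. Theorem 5 needs no symmetry and allows every rank.

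## 6 Worked examples

### 6.1 Equal counts, ranks and gaps, different coverage

Take $d=2n$, $\Lambda=0$, and a star with $d$ edges for each object. In the first audit, $U_j$ is a $d\times d$ standard Gaussian matrix. In the second, its top $n$ rows are standard Gaussian, and its bottom $n$ rows repeat one standard Gaussian vector in every column.

Both audits have $T=dI$, full contrast rank, the same pair count and the same gap. Both satisfy (2) with $p=2$ and $\kappa=3$. The first has $2n^2$ independent columns in dimension $2n$, so $\varepsilon\to0$. In the second, deleting any object leaves a reader on the bottom coordinates unconstrained. So $\ell=1$, and $\varepsilon\not\to0$ by Theorem 3(ii).

### 6.2 A check in exponential dimension

In random quantum $k$-SAT on $N$ qubits, $P_j$ projects onto a Haar-random state of $k$ random qubits. View it as a real matrix of size $2^{N+1}$. Then $\mu=n2^{-k}$, $\theta=2^{1-k}$ and $L\lesssim N/k$. Once $n/N\ge C2^k/k$, Theorem 1 gives $\sum_jP_j\succeq(\mu/2)I$ with probability at least $1-2^{-N}$.

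This recovers the order of the unsatisfiability bound that Ravelomanana (2026) proved by a rank argument, and adds a lower bound on the energy. The classical Chernoff inequality needs $n/N\gtrsim2^k$.

## 7 Limitations and conclusion

The constants in Theorems 1 and 3 are absolute but not optimized, and no numerical study is offered. Condition (2) is assumed and cannot be read from the audit. Some such condition is unavoidable, since unseen rare objects could otherwise carry all the drift. The penalty must be fixed in advance, or taken from a finite grid with a union bound. The certificate concerns the drift of linear readers, so clean accuracy still needs its own check. Theorem 5 concerns exact arithmetic and excludes ReLU features.

Within these limits, the coverage of an audit is measured by $1/\ell$. In polynomial dimension, an audit is accurate for every reader exactly when no single object carries a noticeable share of any reader's audited drift.
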